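# A Universal Stein Prior for $q$-Gaussians and All Other Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein used his identity to show that shrinkage priors improve on the flat prior under Gaussian noise. Extensions of the identity, such as the one for bounded-support $q$-Gaussians, apply to a single observation. They do not apply to a sample, whose likelihood is no longer elliptical. We show that Stein's conclusion survives nonetheless. There is an absolute constant $b>0$ such that the posterior mean under the prior $\|\mu\|^{-b}$ has strictly smaller risk than the flat-prior (Pitman) estimator. This holds at every parameter value, for every sample size, in every dimension $D\ge3$, and for every rotation-invariant noise density with finite Pitman risk. For noise without any symmetry, it holds on average over each sphere in parameter space. The exponent has the optimal order: no $b>2$ works in all dimensions, and Stein's harmonic prior lacks this property in every dimension $D\ge 3$.

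## 1 Introduction

For $x\sim\mathcal N(\mu,I_D)$, Stein's identity reads
$$\mathbb E[(x-\mu)f(x)]=\mathbb E[\nabla f(x)].$$
Its original purpose was to reduce the error of unbiased estimators. Stein [1] deduced from it that, for $D\ge3$, the posterior mean under the harmonic prior $\|\mu\|^{2-D}$ has smaller mean squared error than $x$ at every $\mu$.

Sklaviadis et al. [2] ask whether the tools built on this identity keep their simple form outside the Gaussian family. For bounded-support $q$-Gaussians $p$, they prove
$$\mathbb E_p[(x-\mu)f(x)]=\operatorname{Cov}_p(x)\,\mathbb E_{p^\star}[\nabla f(x)],\qquad p^\star\propto p^{2-q},\tag{1}$$
and derive gradient estimators from it. We ask the same question about Stein's original application. Here there is an obstacle. A product of Gaussian likelihoods is Gaussian, but a product of $q$-Gaussian likelihoods lives on a random intersection of balls, and (1) says nothing about it. Does a shrinkage prior still beat the flat prior? Can it be chosen without knowing the noise or the sample size?

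In this paper, we answer both questions positively, using the priors
$$\pi(\mu)=(A+\|\mu\|^2)^{-b/2},\qquad A\ge0,\tag{2}$$
with $b$ below an absolute constant. We first prove a risk inequality for an arbitrary noise law with finite variance (Theorem 1). Conditioning then gives finite-sample dominance in every rotation-invariant location model (Theorem 2). Finally, we show that the exponent cannot grow with the dimension, in contrast to the Gaussian case (Theorem 3).

## 2 Location Models with Non-Gaussian Noise

We observe $x_i=\mu+z_i\in\mathbb R^D$ for $i=1,\dots,n$, where $(z_1,\dots,z_n)$ has a known joint density $p$. The model is *isotropic* if $p(Oz_1,\dots,Oz_n)=p(z_1,\dots,z_n)$ for all orthogonal $O$. We do not assume independence. The posterior mean is
$$\hat\mu_\pi=\frac{\int\mu\,\pi(\mu)\,p(x_1-\mu,\dots,x_n-\mu)\,d\mu}{\int\pi(\mu)\,p(x_1-\mu,\dots,x_n-\mu)\,d\mu},$$
and its risk is $\mathbb E_\mu\|\hat\mu_\pi-\mu\|^2$. The flat prior gives Pitman's estimator [3]. It is the best translation-equivariant estimator, its risk $R_0$ is constant, and it is minimax [4].

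For one $q$-Gaussian observation with covariance $\sigma^2I$, identity (1) gives
$$\hat\mu_\pi=x+\sigma^2\,\frac{\nabla(p^\star*\pi)(x)}{(p*\pi)(x)}.$$
The closest earlier results start from this representation for spherical laws. Maruyama and Takemura [5], Fourdrinier and Strawderman [6], and Fourdrinier, Mezoued and Strawderman [7] prove minimaxity for harmonic and related priors. They treat one spherically symmetric observation, under conditions on its radial density. The distribution-free results of [8, 9] assume that the whole data vector is spherical, which excludes independent non-Gaussian observations. See [10] for a survey.

For general samples, Brown [11] showed under moment conditions that Pitman's estimator is inadmissible when $D\ge3$. His improvements are tuned to the model and are not constructed as Bayes rules. Brown [12] and Komaki [13] compare priors in general models heuristically or asymptotically. Maruyama, Brown and George [14] study risks averaged over $\mu$ for Gaussian noise with unequal variances. We know of no earlier prior that provably improves on the flat prior in all isotropic models at every sample size.

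## 3 A Stein-type inequality for arbitrary noise

For a probability law $\nu$ on $\mathbb R^D$, the posterior mean of $\mu$ given $x=\mu+z$ with $z\sim\nu$ is
$$\delta_\nu(x)=\frac{\int(x-z)\,\pi(x-z)\,\nu(dz)}{\int\pi(x-z)\,\nu(dz)}.$$
We set $\delta_\nu(x)=0$ if the denominator is infinite.

**Theorem 1 (Universal Stein inequality).** *There is an absolute constant $b_0>0$ with the following property. Let $D\ge3$, $0<b\le b_0$, and $A,t\ge0$. Let $z\sim\nu$ have a finite second moment, and let $\mu$ be independent of $z$ and uniform on $\{\|\mu\|=t\}$. Then, for every $r>0$,*
$$\mathbb E\|\delta_\nu(\mu+z)-\mu\|^2\le\operatorname{tr}\operatorname{Cov}(z)-\frac b{20D}\,\frac{\varpi(r)^2\,r^4}{A+t^2+r^2},\tag{3}$$
*where $\varpi(r)=\inf_y\Pr(\|z-y\|>r)$.*

The first term on the right is the risk of the flat prior. The improvement is strict unless $\nu$ is a point mass.

The proof is in Appendix C. Write $\beta=b/2$. If the true noise is $z$, the posterior gives a candidate value $z'$ the weight $\pi(\mu+z-z')$. We compare this with a weight $(u+u')^{-\beta}$, where $u$ and $u'$ depend only on $\|z\|$ and $\|z'\|$. The first lemma shows that such radial weights never increase the risk. Throughout, $C$ denotes an absolute constant that may change from line to line.

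**Lemma 1 (Radial weights).** *Let $(z,u)$ be a random pair with $\mathbb E\|z\|^2<\infty$ and with $u$ bounded below by a positive number. Put*
$$m(r)=\mathbb E(r+u)^{-\beta},\qquad F(r)=\frac{\mathbb E[z\,(r+u)^{-\beta}]}{m(r)}.$$
*If $\beta>0$ is below an absolute constant, then for all $r>0$,*
$$\mathcal G:=\operatorname{tr}\operatorname{Cov}(z)-\mathbb E\|z-F(u)\|^2\ \ge\ \frac{r^{2+\beta}m(r)}{C\beta}\,\|F'(r)\|^2.$$

The second lemma controls the remaining, angular part of the weight to first order in $\beta$.

**Lemma 2 (Angular weights).** *Let $D\ge3$, let $\mu$ be as in Theorem 1, and suppose $\lambda=A+t^2>0$. Define*
$$g_0(\|v\|^2)=\exp\mathbb E\log(A+\|\mu+v\|^2),\qquad S_0=g_0(\|z\|^2)+g_0(\|z'\|^2)-\lambda.$$
*Then, for all $z,z'\in\mathbb R^D$,*
$$z^\top z'\,\log\frac{S_0}{g_0(\|z-z'\|^2)}\ \ge\ \frac2{9S_0}\Big(2(z^\top z')^2-\frac{\|z\|^2\|z'\|^2}D\Big).$$

The right-hand side is nonnegative on average, because $(z^\top z')^2-\|z\|^2\|z'\|^2/D$ is a positive semidefinite kernel. The rest of the proof chooses an origin for which all higher-order terms are at most $C\beta$ times these two gains, uniformly in $\nu$, $t$ and $D$.

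## 4 Dominance and Impossibility Theorems

Given the differences between the observations, a sample is a single observation with a noise law of arbitrary shape. Theorem 1 therefore yields our main result. The proofs for this section are in Appendix D.

**Theorem 2 (One prior for all isotropic models).** *Let $D\ge3$, $0<b\le b_0$ and $A\ge0$. For every $n\ge1$ and every isotropic model with $R_0<\infty$, the prior (2) satisfies*
$$\mathbb E_\mu\|\hat\mu_\pi-\mu\|^2<R_0\qquad\text{for all }\mu\in\mathbb R^D.$$
*In particular, $\hat\mu_\pi$ is minimax.*

No prior has this property for $D\le2$, where Pitman's estimator is admissible under Gaussian noise [15]. A bound on $b$ is also necessary.

**Theorem 3 (Limits on the exponent).** *Let $\pi(\mu)=\|\mu\|^{-b}$. In each of the following cases, there is an isotropic model in which $\hat\mu_\pi$ is not minimax:*

1. *$D\ge3$ and $(D-1)/2\le b<D$. This includes the harmonic prior.*
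2. *$b>2$ is fixed and $D$ is sufficiently large.*

## 5 Applications

### 5.1 Samples from $q$-Gaussians

Independent samples from an isotropic $q$-Gaussian with $q\le1$ satisfy the assumptions of Theorem 2. So do heavy-tailed samples whenever $R_0<\infty$, and samples in which $q$ and the scale vary between observations. The same scale-free prior $\|\mu\|^{-b_0}$ serves for all of them. For a common known scale matrix $\Sigma$, whitening gives the same statement with the Mahalanobis norm in both the prior and the loss.

The estimator is easy to approximate: take draws $\mu_k$ from the flat posterior and average them with weights proportional to $\|\mu_k\|^{-b}$.

### 5.2 Factorized and anisotropic noise

Sklaviadis et al. [2] suggest products of low-dimensional $q$-Gaussians, and anisotropic scales, for high-dimensional problems. Theorem 1 applies to these laws as it stands. Integrating (3) over $t$ shows that $\delta_\nu$ beats the unbiased estimator $x-\mathbb Ez$ under every rotation-invariant distribution of the signal $\mu$, without knowledge of that distribution.

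## 6 Conclusion

In three or more dimensions, a single shrinkage prior improves on the flat prior in every isotropic location model. Its exponent is necessarily bounded, so in high dimensions it shrinks much less than the harmonic prior. Our proof gives a small $b_0$, which we have not computed. We leave open the best value of $b_0$, which is at most $2$ for large $D$, and whether log-concave noise permits exponents of order $D$.

## A Spherical means

In the appendices, $|\cdot|$ is the Euclidean norm and
$$a=|z|^2,\qquad a'=|z'|^2,\qquad c=z^\top z',\qquad s=|z-z'|^2=a+a'-2c.$$
Let $U_1$ be a coordinate of a uniform unit vector. Its moments satisfy
$$m_j:=\mathbb EU_1^{2j}=\frac{(1/2)_j}{(D/2)_j}\le\frac3{D(2j+1)}.$$
The density of $|U_1|$ is nonincreasing for $D\ge3$, so $\mathbb E(1-|U_1|)^{-7/8}\le8$. Define
$$g(|v|^2)=\big(\mathbb E(A+|\mu+v|^2)^{-\beta}\big)^{-1/\beta}.$$

**Lemma 3.** *The function $(g_0(x)-\lambda)/x$ is nondecreasing, and $1-2/D\le g_0'\le1$. For $0<\beta\le1/8$,*
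$$|g'-g_0'|\le C\beta/D,\qquad 0\le\lambda+x-g(x)\le C\min(x,\lambda)/D.$$

*Proof.* By scaling, assume $\lambda=1$, so that $t\le1$. With $\eta=4t^2x/(1+x)^2$, expansion in $U_1$ gives
$$g_0=(1+x)e^{-\Psi_0},\qquad g=(1+x)(1+\beta\Psi_\beta)^{-1/\beta},\qquad\Psi_\beta=\sum_{j\ge1}\frac{m_j\eta^j}{2j}\prod_{i=1}^{2j-1}\Big(1+\frac\beta i\Big).$$
The product is $1+O(\beta j^{1/4})$. As a function of $x$, $\|\eta^j\|_{C^1[0,1]}\le C\sqrt j$. Hence $\Psi_\beta=O(1/D)$ and $\Psi_\beta-\Psi_0=O(\beta/D)$ in $C^1[0,1]$. This proves the two claims about $g$ on $[0,1]$. They extend to $x>1$ because $g(x)=xg(1/x)$, and likewise for $g_0$.

For $x\ne1$,
$$g_0'(x)=e^{-\Psi_0}\Big(1+\frac{x-1}{2x}\sum_jm_j\eta^j\Big).$$
This is at most $1$ if $x<1$. For $x=1/y>1$, we must show that
$$1+\frac{1-y}2\sum_jm_j\eta^j\le e^{\Psi_0}.\tag{4}$$
For fixed $\eta$, the number $y$ is smallest when $t=1$, so assume $t=1$. With $L=\log g_0(y)$, inversion gives $g_0'(1/y)=e^L(1-yL')$. Integrating the Fourier series of $\log(1+y+2\sqrt y\cos\phi)$ gives
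$$L=\sum_{j\ge1}\frac{y^j}{j(4j^2-1)}\quad(D=3),\qquad L=\frac y2\quad(D=4).$$

For $D=3$ we have $yL'\ge L$, so $g_0'(1/y)\le e^L(1-L)\le1$.

For $D\ge4$, inequality (4) follows from $\sum_jm_j\eta^j\big(1/j-(1-y)\big)\ge0$. The bracket changes sign once, from positive to negative, and $m_j^{(D)}/m_j^{(4)}$ is nonincreasing in $j$. It therefore suffices to treat $D=4$. There $\frac{1-y}2\sum_j m_j\eta^j=(1+y)(1-yL')-1$, so the claim reads $y/2-y^2/2\le\log(1+y)-y/2$. This is true.

Thus $g_0'\le1$. By inversion, $g_0(x)-xg_0'(x)\le1$, which says that $(g_0(x)-1)/x$ is nondecreasing. Consequently $g_0'(x)\ge(g_0(x)-1)/x\ge g_0'(0)=1-2t^2/D$. ∎

*Proof of Lemma 2.* Suppose $a\le a'$. By Lemma 3, the function $g_0-\lambda$ is superadditive, and
$$g_0\big(a'+(1-2/D)a\big)\le S_0\le g_0(a'+a).$$
Hence
$$S_0=g_0(a+a'-2c_0)\quad\text{for some }0\le c_0\le a/D\le|z||z'|/D.\tag{5}$$
Put $J=\frac32S_0\,c\log(S_0/g_0(s))$. We use $1/3\le g_0'\le1$ and $\log(S_0/g_0)\ge1-g_0/S_0$.

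- If $c\ge c_0$, then $J\ge c(c-c_0)$.
- If $0\le c\le c_0$, then $J\ge3c(c-c_0)$.
- If $c<0$, then $g_0(s)\ge S_0+\frac23|c|$ and $\frac23|c|\le(a+a')/3\le S_0$. Since $\log(1+y)\ge\frac23y$ on $[0,1]$, we get $J\ge\frac23c^2$.

In all cases, $J\ge\frac23c^2-c_0^2\ge\frac13(2c^2-aa'/D)$. ∎

## B Proof of Lemma 1

We express the risk difference as a Dirichlet integral, an idea that goes back to Brown [16]. Here the integral is over the half-plane $\Pi=\{\operatorname{Re}\omega>0\}$.

We may assume that $(z,u)$ is bounded. The general case follows by conditioning on $|z|+u\le R$ and letting $R\to\infty$: the functions $m$ and $F$ converge locally uniformly on $\Pi$, and Fatou's lemma applies to $\mathbb E|z-F(u)|^2$. Working coordinatewise and subtracting the mean, we may also assume that $z$ is scalar and $\mathbb Ez=0$.

For $\omega\in\Pi$, we have $(|\omega|+u)/\sqrt2\le|\omega+u|\le|\omega|+u$. For small $\beta$, this gives
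$$\operatorname{Re}m(\omega)\ge\tfrac12m(|\omega|),\qquad|m'(\omega)|\le2\beta\,m(|\omega|)/|\omega|.\tag{6}$$
The function $F$ is holomorphic near $\overline\Pi\cup\{\infty\}$ and vanishes at infinity. So $F$ and $F^2$ are Laplace transforms of exponentially decaying functions. Put
$$\langle f,k\rangle=\frac{2^\beta}{\pi\beta}\int_\Pi f'\,\overline{k'}\,dV,\qquad dV=(\operatorname{Re}\omega)^\beta\,d\mathrm{Area}.$$
The function $(\omega+u)^{-\beta}$ is the Laplace transform of $\tau^{\beta-1}e^{-u\tau}/\Gamma(\beta)$. Plancherel's theorem on vertical lines therefore gives $\langle f,(\cdot+u)^{-\beta}\rangle=f(u)$ for $f=F$ and $f=F^2$. Hence
$$\mathcal G=2\langle F,mF\rangle-\langle F^2,m\rangle=\frac{2^{1+\beta}}{\pi\beta}\operatorname{Re}\int_\Pi\Big(\overline m\,|F'|^2+\overline{m'}\,F'\,(\overline F-F)\Big)dV.$$

Since $F$ is real on the real axis, on the semicircle $\omega=re^{i\phi}$ we have $|\operatorname{Im}F|\le r\int|F'|\,d\phi$. By Cauchy–Schwarz,
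$$\int|F'|\,|\operatorname{Im}F|\cos^\beta\!\phi\,d\phi\le r\Big(\int|F'|\,d\phi\Big)^2\le Cr\int|F'|^2\cos^\beta\!\phi\,d\phi.$$
By (6), the second term in $\mathcal G$ is thus at most $C\beta$ times the first. For small $\beta$,
$$\mathcal G\ge\frac1{C\beta}\int_\Pi m(|\omega|)\,|F'|^2\,dV.$$
The sub-mean-value property of $|F'|^2$ on the disc $|\omega-r|<r/2$ completes the proof. ∎

## C Proof of the universal Stein inequality

We assume $\lambda=A+t^2>0$ until the last step. We take $\beta\le1/24$ and decrease its absolute upper bound as needed.

### C.1 Notation

Let $z'$ be an independent copy of $z$. Put
$$u=g(a)-\tfrac\lambda2,\qquad u'=g(a')-\tfrac\lambda2,\qquad S=u+u',\qquad Q=A+|\mu+z-z'|^2,$$
$$h=\frac{|c|+|z||z'|/\sqrt D}S,\qquad\ell=\frac{\sqrt\lambda\,(|z|+|z'|)}{\sqrt D\,S}.$$
Lemma 3 gives $1/4\le g'\le2$ and $\lambda+x/4\le g(x)\le\lambda+x$. Therefore
$$\lambda+\tfrac14(a+a')\le S\le\lambda+a+a',\qquad a\le4u,\qquad h\le4,\qquad\ell\le C\sqrt{\lambda/(DS)}.$$

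Take $m$, $F$ and $\mathcal G$ from Lemma 1. Note that $m(r)$ decreases, while $r^\beta m(r)$ increases to $1$. We use the reweighted expectation over $z'$,
$$\mathsf P_r[f]=\frac{\mathbb E_{z'}[f\,(r+u')^{-\beta}]}{m(r)},\qquad\mathsf P=\mathsf P_u.$$
Thus $F(r)=\mathsf P_r[z']$, and $F$ without an argument means $F(u)$. Define
$$\mathcal H=\mathbb E\,\mathsf P[c^2/S],\qquad\rho^2=\mathsf P[Sh^2],\qquad T(r)=\mathsf P_r\Big[\frac{z'z'^\top}{r+u'}\Big].$$
The density of $\mathsf P$ is bounded uniformly in $z$, so $\mathcal H<\infty$.

By (6), the function $1/m$ has positive real part on $\Pi$. Pick's theorem [17] then says that $(1/m(u)+1/m(u'))/(u+u')$ is a positive semidefinite kernel. So are $S^{-\beta}$ and
$$c^2-aa'/D=\langle zz^\top-aI/D,\ z'z'^\top-a'I/D\rangle.$$
The product of these three kernels has nonnegative expectation, which gives
$$\mathbb E\,\mathsf P\Big[\frac{aa'}{DS}\Big]\le\mathcal H,\qquad\mathbb E\rho^2\le4\mathcal H.\tag{7}$$

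### C.2 Choice of origin and scale

Both sides of (3) are unchanged when $\nu$ is translated. For $r\ge\lambda$, let $\Phi_r(0)=0$ and
$$\Phi_r'(x)=\big(1+(g(x)-\lambda/2)/r\big)^{-\beta}.$$
The function $x\Phi_r'(x^2)$ increases strictly to infinity. So $y\mapsto\mathbb E\,\Phi_r(|z-y|^2)$ is strictly convex and has a unique minimizer $y_r$. This point is continuous in $r$ and tends to $\mathbb Ez$ as $r\to\infty$.

With the origin at $y_r$, we have $F(r)=0$. The ratio $\mathcal H/(r^{1+\beta}m(r))$, computed with this origin, is continuous in $r$ and tends to $0$. Choose the smallest $r\ge\lambda$ at which it is at most $1$, and rescale so that this $r$ equals $1$. Put
$$N=m(1),\qquad\varepsilon^2=\mathcal H/N,\qquad\mathcal E^2=(\mathcal H+\mathcal G/\beta)/N.$$
We have arranged that
$$F(1)=0,\qquad\lambda\le1,\qquad\varepsilon\le\min(1,\mathcal E),\qquad\text{and either }\lambda=1\text{ or }\varepsilon=1.\tag{8}$$
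In particular, $\lambda/u\le C/(1+u)$ and $\mathbb E\rho^2\le4N\varepsilon^2$.

**Lemma 4.** *For $r\ge\lambda/2$,*
$$\|T(r)\|_F\le C\varepsilon(1+r)^{-1/2},\qquad|F(r)|\le C\beta\mathcal E(1+r)^{1/16}.$$
*For $r\ge1/2$, we have $|rF'(r)|\le C\beta\mathcal E$. Moreover,*
$$\mathbb E(1+u)^{-1/8}\le CN,\qquad\mathbb E\Big[(1+u)^{1/16}\frac au\Big]\le C\sqrt D\,N\varepsilon,\qquad\mathbb E\frac{(z^\top F)^2}u\le C\beta^2N\mathcal E^2.\tag{9}$$

*Proof.* The monotonicity of $m$ and $r^\beta m$ gives $u/(r+u)\le m(r)/m(u)$. If $u'\le u$, it follows that $(r+u)^{-1-\beta}\le4S^{-1-\beta}m(r)/m(u)$. By symmetry,
$$m(r)^2\|T(r)\|_F^2=\mathbb E\big[c^2(r+u)^{-1-\beta}(r+u')^{-1-\beta}\big]\le8r^{-1-\beta}m(r)\,\mathcal H.$$
For $r\ge1/2$, we have $r^\beta m(r)\ge N/2$. This proves the bound on $T$ in that range. Lemma 1 gives the bound on $F'$, and integration from $1$ gives the bound on $F$.

If $r<1/2$, then $\lambda<1$, so $\varepsilon=1\le\mathcal E$. Here $\|T(r)\|_F\le\operatorname{tr}T(r)\le4$. Also, $F(1)=0$ and $(1+1/u)^\beta-1\le2\beta/\sqrt u$ give
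$$m(r)|F(r)|\le\mathbb E\big[|z|\,(u^{-\beta}-(1+u)^{-\beta})\big]\le4\beta N\le4\beta\,m(r).$$

For $r\ge1$, we have $\Pr(u\le r)\le2Nr^\beta$. Since $\mathbb E[zz^\top;u\le r]\preceq(2r)^{1+\beta}m(r)T(r)$, we also have
$$\|\mathbb E[zz^\top;u\le r]\|_F\le CN\varepsilon\,r^{1/2+\beta}.$$
The first two bounds in (9) follow by summing over the shells $2^{j-1}<u\le2^j$, $j\geq 1$, and using $\operatorname{tr}\le\sqrt D\,\|\cdot\|_F$. On $\{u\le1\}$, use $u\ge1/2$ if $\lambda=1$, and $a\le4u$ if $\varepsilon=1$.

For the third bound, the event $\{u\le1\}$ contributes at most $C\beta^2N\mathcal E^2$. On shell $j$, we have $|z^\top F|\le\int_1^{2^j}|z^\top F'(r)|\,dr$. By Minkowski's inequality, this shell contributes at most $C\beta^2N\mathcal E^2j^2\,2^{-j(1/2-\beta)}$, which is summable. ∎

### C.3 Expansion of the risk

The error of $\delta_\nu$ is $\mathsf P[(z-z')(S/Q)^\beta]/\mathsf P[(S/Q)^\beta]$. Call the pair $(z,z')$ *close* if $S>16g(s)$. For such a pair,
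$$2c\ge S-(\lambda+s)\ge3S/4.$$
Split the weight as
$$(S/Q)^\beta=1+\zeta+\xi,\qquad1+\zeta=(\Lambda/Q)^\beta,\qquad\Lambda=\min(S,16g(s)).$$
Then $\xi\ge0$, and $\xi$ vanishes unless the pair is close. If $U_1$ is the cosine of the angle between $\mu$ and $z-z'$, then
$$(1-|U_1|)/16\le Q/\Lambda\le16.\tag{10}$$
In particular, $1+\zeta\ge1/2$.

We write $\|\cdot\|_k$ for the $L^k$ norm over $\mu$ alone. We have
$$Q-S=2\mu^\top(z-z')-2c+(\lambda+a-g(a))+(\lambda+a'-g(a')).$$
By Lemma 3, $\|Q/S-1\|_{12}\le C(|c|/S+\ell)$. Combine this with (10), Hölder's inequality, and $|y^{-\beta}-1|\le C\beta|y-1|(1+y^{-1/12})$. We obtain
$$\|\zeta\|_3\le C\beta\,(|c|/S+\ell).\tag{11}$$
For close pairs, (11) holds because $\|\zeta\|_3\le C\beta$ and $c\ge3S/8$.

Put
$$W=\mathsf P[z'\zeta],\qquad\chi=\frac{\mathsf P\zeta}{1+\mathsf P\zeta},\qquad\Delta=(1-\chi)W-\chi F.$$
Then $|\chi|\le1$, and the mean of $z'$ under $\mathsf P$ reweighted by $1+\zeta$ is $F+\Delta$. The full posterior is a mixture of this law and the one reweighted by $\xi$. By convexity, its squared error is at most $|z-F-\Delta|^2+2\mathsf P[s\xi]$. Expanding the square gives
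$$\operatorname{tr}\operatorname{Cov}(z)-\mathbb E|\delta_\nu-\mu|^2\ \ge\ \mathcal G+2\,\mathbb E\,\mathsf P[c\zeta-s\xi]-\mathcal R,\tag{12}$$
where
$$\mathcal R=\mathbb E\big[\,|\Delta|^2+2F^\top\Delta+2\chi\,z^\top F+2\chi\,z^\top W\,\big].$$

**The main term.** For a pair that is not close, $S/g(s)\in[1/8,16]$ and $\mathbb E_\mu\zeta=(S/g(s))^\beta-1$. Equation (5) gives $|S_0-g_0(s)|\le2Sh$. Lemma 3 shows that $g/g_0$ and $S/S_0$ are $1+O(\beta)$, and that
$$|(S-g(s))-(S_0-g_0(s))|\le\frac{C\beta}D\big(\min(a,a')+|c|\big)\le C\beta Sh.$$
Writing $\log(S/g)=(S-g)\int_0^1(\tau S+(1-\tau)g)^{-1}d\tau$, we get
$$\mathbb E_\mu\zeta=\beta\log(S_0/g_0(s))+O(\beta^2h).$$
Lemma 2 now yields
$$\mathbb E_\mu[c\zeta-s\xi]\ge\frac{2\beta}{9S}\Big(2c^2-\frac{aa'}D\Big)-C\beta^2Sh^2.\tag{13}$$

For a close pair, $\mathbb E_\mu\zeta\ge\beta\log16$, and
$$s\,\mathbb E_\mu\xi\le4g(s)\big((S/g(s))^\beta-16^\beta\big)\le\beta S/2\le4\beta c/3.$$
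The left side of (13) is then at least $\beta c$. Since $c\le2S$, inequality (13) holds in this case too. By (7),
$$2\,\mathbb E\,\mathsf P[c\zeta-s\xi]\ge\big(\tfrac49-C\beta\big)\beta\,\mathcal H.\tag{14}$$

### C.4 The remainder

We show that $|\mathcal R|\le C\beta^2N\mathcal E^2$. Cauchy–Schwarz gives $\mathsf Ph\le\rho/\sqrt u$, and therefore
$$|z|\,\mathsf P\ell\le\frac a{\sqrt D\,u}+\rho\sqrt{\lambda/u},\qquad\mathsf P[|z'|\ell]\le\rho\sqrt{\lambda/u}+\|T(u)\|_F.$$
For a unit vector $w$ that does not depend on $\mu$ or $z'$, it also gives
$$\mathsf P[|z'||c|/S]\le2\rho,\qquad\mathsf P[|w^\top z'||c|/S]\le\rho\,\|T(u)\|_F^{1/2},\qquad\mathsf P[|c|\ell]\le C\rho\sqrt{\lambda/D}.$$
With (11) and Lemma 4, these imply
$$\begin{aligned}
\|\chi\|_3&\le C\beta\,\mathsf P[h+\ell]\le C\beta\min\Big(1,\frac{\rho+\sqrt{\lambda/D}}{\sqrt u}\Big),\\
\|W\|_3&\le C\beta\big(\rho+\varepsilon(1+u)^{-1/2}\big),\\
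\|w^\top W\|_3&\le C\beta(\rho+\varepsilon)(1+u)^{-1/4},\\
\|z^\top W\|_3&\le C\beta\big(\rho^2+\rho\sqrt{\lambda/D}\big).
\end{aligned}\tag{15}$$

**The first three terms.** We use (15), Lemma 4, and the bound $\mathbb E[\rho(1+u)^{-1/16}]\le CN\varepsilon$, which follows from (7) and (9). They give
$$\begin{aligned}
\mathbb E|W|^2&\le C\beta^2N\varepsilon^2,\\
\mathbb E[|F|^2|\chi|]&\le C\beta^3\mathcal E^2\,\mathbb E[(1+\rho)(1+u)^{-3/8}]\le C\beta^3N\mathcal E^2,\\
\mathbb E|F^\top W|&\le C\beta^2\mathcal E\,\mathbb E[(\rho+\varepsilon)(1+u)^{-3/16}]\le C\beta^2N\mathcal E\varepsilon,\\
\mathbb E|\chi\,z^\top F|&\le C\beta\,\mathbb E\Big[\frac{|z^\top F|\rho}{\sqrt u}+\frac{|F|\,a}{\sqrt D\,u}+\frac{|F|\rho}{\sqrt{1+u}}\Big]\le C\beta^2N\mathcal E\varepsilon.
\end{aligned}$$
Since $|\chi|\le1$, these bound the first three terms of $\mathcal R$.

**The last term.** By (15),
$$\mathbb E|\chi\,z^\top W|\le C\beta^2\,\mathbb E\Big[\rho^2+\frac\rho{D\sqrt{1+u}}\Big]\le C\beta^2N\Big(\varepsilon^2+\frac\varepsilon D\Big).$$
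This suffices if $\varepsilon\ge1/D$.

Assume now that $\varepsilon<1/D$. Then $\lambda=1$ by (8). Also $\rho^2\le4a\|T(u)\|_F\le Cu/D$, so
$$\|\chi\|_3\le C\beta/\sqrt D.\tag{16}$$
In this case we use cancellation near the origin. Let $B$ be the centered ball of radius $1/4$, and let $\kappa(z,z')=S^{-\beta}/m(u)$ be the density of $\mathsf P$. For $z\in B$, we have $\kappa(0,z')/\kappa(z,z')=1+O(a)$.

A pair with $z\in B$ is not close, since $S\ge|z'|\ge4|c|$. For such a pair, $|\nabla_zQ|\le2\sqrt Q$ gives
$$|\nabla_z\zeta|\le C\beta S^{-1/2}(S/Q)^{1/2+\beta}.$$
Integrate along the segment from $0$ to $z$ and use (10). For $z\in B$, this gives
$$\|\zeta(z,z')-\zeta(0,z')\|_{3/2}\le\frac{C\beta|z|}{\sqrt S},\qquad\|\chi(z)-\chi(0)\|_{3/2}\le C\beta|z|.\tag{17}$$
The first bound also holds with the roles of $z$ and $z'$ exchanged.

Write $\zeta=\zeta_1+\zeta_2+\zeta_3$, where
$$\zeta_1=\zeta(z,0)\,\frac{g(a)}S,\qquad\zeta_2=1_B(z)\,\zeta(0,z')\,\frac{\kappa(0,z')}{\kappa(z,z')}.$$
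We claim that $\|\zeta_3\|_{3/2}\le C\beta|z||z'|/S$.

- If neither point is in $B$, then $|z|+|z'|\le8|z||z'|$, and (11) bounds each term.
- If exactly one point is in $B$, the other has norm at least $\sqrt S/C$. Apply (17), and bound the leftover terms using (11) and $1-g(a)/S\le a'/S$.
- If both are in $B$, then $Q\ge1/4$, so the mixed derivative of $\zeta$ in $z,z'$ is $O(\beta)$. As $\zeta(0,0)=0$, we get $\zeta(z,z')-\zeta(z,0)-\zeta(0,z')=O(\beta|z||z'|)$. The leftover terms are $O(\beta a'|z|+\beta a|z'|)$.

By the claim and (16), the contribution of $\zeta_3$ to $\mathbb E[\chi\,z^\top W]$ is at most
$$C\beta^2\,\mathbb E\,\mathsf P\Big[\frac{|c||z||z'|}{\sqrt D\,S}\Big]\le C\beta^2\,\mathbb E\rho^2\le C\beta^2N\varepsilon^2.$$

For $\zeta_1$, differentiating $F$ gives $\mathsf P[z'/S]=F\,\mathsf P[1/S]-F'(u)/\beta$. By Lemma 4,
$$g(a)\,\big|\mathsf P[z'/S]\big|\le C\mathcal E(1+u)^{1/16}.\tag{18}$$
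Also $\|\zeta(z,0)\|_3\le C\beta|z|/(\sqrt D\,u)$. By (9), the contribution of $\zeta_1$ is at most $C\beta^2N\mathcal E\varepsilon$.

The contribution of $\zeta_2$ is $\mathbb E[1_B(z)\,\chi(z)\,z^\top W(0)]$. By (16) and (17), it is at most
$$C\beta\,\|W(0)\|_3\,\big(|\mathbb E[z1_B]|+\mathbb E[a1_B]\big).\tag{19}$$
Taking $z=0$ in (18) gives $|\mathbb E[z\,g(a)^{-1-\beta}]|\le CN\mathcal E$. Both $|z|\,|1_B-g(a)^{-1-\beta}|$ and $a1_B$ are at most $Ca/u$. By (9), the bracket in (19) is therefore at most $C\sqrt D\,N\mathcal E$.

It remains to bound $W(0)$. Apply $|y^{-\beta}-1+\beta(y-1)|\le C\beta(y-1)^2(1+y^{-1/12})$ to $y=Q/S$ at $z=0$. With Lemma 3, this gives
$$\Big\|\zeta(0,z')-\frac{2\beta\,\mu^\top z'}{g(a')}\Big\|_3\le\frac{C\beta|z'|}{D\,g(a')}.$$
Hence
$$\|W(0)\|_3\le2\beta\|T(\tfrac12)\mu\|_3+\frac{C\beta}D\operatorname{tr}T(\tfrac12)\le\frac{C\beta}{\sqrt D}\|T(\tfrac12)\|_F\le\frac{C\beta\varepsilon}{\sqrt D}.$$
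So (19) is at most $C\beta^2N\mathcal E\varepsilon$, which completes the bound on $\mathcal R$.

### C.5 Conclusion of the proof

We have shown that $|\mathcal R|\le C\beta(\beta\mathcal H+\mathcal G)$. By (12), (14) and $\mathcal G\ge0$, for $\beta$ below an absolute constant,
$$\operatorname{tr}\operatorname{Cov}(z)-\mathbb E|\delta_\nu-\mu|^2\ge\tfrac25\beta\,\mathcal H=\tfrac b5\,\mathcal H.$$
The density of $\mathsf P$ is at least $(u/S)^\beta\ge u/S$. By (7) and symmetry,
$$\mathcal H\ge\frac1{2D}\,\mathbb E\frac{aa'}{\lambda+a+a'}\ge\frac{\varpi(r)^2r^4}{4D(\lambda+r^2)}.$$
These inequalities are homogeneous under scaling, so (3) follows for $\lambda>0$.

If $A=t=0$, apply the result with $A>0$ and let $A\downarrow0$. The numerator of $\delta_\nu(z)$ converges by dominated convergence, and its denominator by monotone convergence. Fatou's lemma gives (3). ∎

## D Proofs of the dominance and impossibility theorems

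### D.1 Dominance

*Proof of Theorem 2.* The law of $y=(x_2-x_1,\dots,x_n-x_1)$ does not depend on $\mu$. Let $\nu_y$ be the conditional law of $z_1$ given $y$. Then
$$\hat\mu_\pi=\delta_{\nu_y}(x_1),\qquad R_0=\mathbb E\operatorname{tr}\operatorname{Cov}(z_1\mid y).$$
Almost surely, $\nu_y$ has a density and a finite second moment. Apply Theorem 1 to $\nu_y$ and integrate over $y$. The risk of $\hat\mu_\pi$, averaged over any sphere $|\mu|=t$, is then strictly below $R_0$. Both the model and the prior are rotation invariant, so the risk is constant on that sphere. ∎

### D.2 Limits on the exponent

*Proof of Theorem 3.* We first find $\nu$ and $t>0$ for which the left side $M$ of (3) exceeds $\operatorname{tr}\operatorname{Cov}(z)$. Let $e_1,\dots,e_D$ be the standard basis.

*Case 1.* Let $t=1$, and let $z$ equal $e_1$ with probability $\eta$ and $0$ otherwise. With $\tau=|\mu-e_1|^{-b}\ge2^{-b}$, direct computation gives
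$$M=(1-\eta)\,\mathbb E\Big(\frac{\eta\tau}{1-\eta+\eta\tau}\Big)^2+\eta\,\mathbb E\Big(1+\frac\eta{(1-\eta)\tau}\Big)^{-2}.$$
The second term is $\eta-O(\eta^2)$. Since $2b\ge D-1$, we have $\mathbb E\tau^2=\infty$. By Fatou's lemma, $(M-\eta)/\eta^2\to\infty$ as $\eta\to0$. Hence $M>\eta>\operatorname{tr}\operatorname{Cov}(z)$ for small $\eta$.

*Case 2.* Since $b>2$, we can fix $0<t<1/2$ and then $\eta>0$ such that
$$w=\Big(\frac{1+2t^2}{2+t^2}\Big)^{b/2}<\frac12,\qquad(1-\eta+\eta w)^2<1-\eta.$$
Let $z$ equal $te_1+U$ with probability $\eta$ and $0$ otherwise, where $U$ is a uniform unit vector. Consider $x=\mu+te_1+U$ as $D\to\infty$.

In probability, $\pi(x)\to(1+2t^2)^{-b/2}$. For an independent copy $U'$, we have $\pi(x-te_1-U')\to(2+t^2)^{-b/2}$ in $L^1$. The required uniform integrability follows from $|v-U'|^2\ge1-(v^\top U')^2/|v|^2$. The posterior mean of the noise therefore approaches $\eta w\,te_1/(1-\eta+\eta w)$ in probability. By Fatou's lemma,
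$$\liminf_{D\to\infty}M\ge\eta+\eta t^2\Big(\frac{1-\eta}{1-\eta+\eta w}\Big)^2>\eta+\eta(1-\eta)t^2=\operatorname{tr}\operatorname{Cov}(z).$$

*Construction of the model.* In both cases, $\mu+z$ almost surely avoids the compact support of $\nu$. By Fatou's lemma, the strict inequality persists after $\nu$ is convolved with the uniform law on a small enough ball. So we may assume that $\nu$ has a density.

Let $G$ be an independent standard Gaussian $D\times D$ matrix with orthogonal polar factor $O$. Set $z_1=Oz$ and $z_{i+1}=z_1+Ge_i$ for $i=1,\dots,D$. This defines an isotropic model with $n=D+1$. Its differences reveal $G$, and the conditional law of $z_1$ is a rotation of $\nu$. Thus $R_0=\operatorname{tr}\operatorname{Cov}(z)$, while the risk of $\hat\mu_\pi$ on the sphere $|\mu|=t$ is $M>R_0$. ∎
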